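\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator*{\av}{av}

\title{Optimal A Posteriori Truncation Error Bounds for\\ Markov Chain Equilibrium Gradients and Higher Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahdian and Glynn showed how Lyapunov functions can bound the error made when the equilibrium reward gradient of a Markov chain is computed on a truncated state space. We determine the narrowest interval that can be certified from the data their method uses, for derivatives of every order. We then give explicit bounds whose width is of first order in a computable truncation residual, and whose distance from the optimal bounds is of second order. For the gradient, they are exactly optimal on all large truncation sets under a separation condition, which we verify for the $G/M/1$ queue. When the Lyapunov inequalities hold off a set of fixed size, the optimal interval can be computed to any precision in polynomial time. Without that restriction, improving on the second-order term is NP-hard. In one example the width falls from order at least $2^{-n}$ to $O(n4^{-n})$. Markov jump processes are also covered.
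\end{abstract}

\section{Introduction}

Consider a Markov chain $X=(X_n:n\ge0)$ on a countable state space $S$ whose transition matrix $P(\theta)$ varies with a real parameter $\theta$. If $P(\theta)$ is irreducible and positive recurrent with stationary distribution $\pi(\theta)$, a reward $r:S\to\mathbb R_+$ is earned at the long-run rate
\[
\alpha(\theta)=\sum_{x\in S}\pi(\theta,x)r(x).
\]
Sensitivity analysis and gradient methods call for $\alpha'(\theta_0)$, and Newton's method also calls for $\alpha''(\theta_0)$. For small $S$ this is a matter of linear algebra; see \citet{GM86}. Otherwise one works on a finite set $A\subset S$ and must account for the states left out.

A posteriori truncation bounds for $\alpha(\theta_0)$ are given by \citet{KTSB19}, \citet{IG22} and \citet{GZ25}, and bounds for Poisson's equation by \citet{MGL24}. The best bounds on a stationary distribution that follow from a lower bound on the transition matrix are due to \citet{CS84}; see also \citet{ZIG22}. For gradients, \citet{DGK19} study a convergent truncation approximation. The closest work is \citet{MG25}, which we call MG. Its main result, Theorem 2, yields a computable interval for $\alpha'(\theta_0)$ from Lyapunov inequalities that hold off a finite set $K\subseteq A$. MG treats only the first derivative, and does not examine whether the interval shrinks to a point or whether a narrower one is available. It also uses returns to a single state rather than to $K$, to avoid bounding the gradient of the equilibrium of the chain observed on $K$. We know of no later sharpening.

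We work with returns to $K$ and derivatives of any order. For the gradient, our Lyapunov hypotheses are those of MG with one necessary correction (Remark \ref{rem:fix}). Theorem \ref{thm:range} identifies the narrowest interval that any method can certify from the same data. Theorem \ref{thm:main}, our main result, gives explicit bounds that reach this interval up to a computable second-order term. Theorem \ref{thm:large} gives conditions for convergence, for asymptotically optimal width, and for exact optimality. Theorem \ref{thm:hard} shows that a second-order term is unavoidable for polynomial-time algorithms unless $\mathrm P=\mathrm{NP}$, although it can be removed when $|K|$ is fixed. Optimality is always relative to the data listed in Section \ref{sec:lyap}; further knowledge of the model can permit narrower bounds.

Several ingredients come from earlier work. The splitting of a $K$-cycle at its first exit from $A$ is that of \citet{IG22}, and nested Lyapunov inequalities for derivatives appear in \citet{RG23}. We use a perturbation identity of the type in \citet{S68}, an ergodicity coefficient as in \citet{S88}, and a step modeled on the policy improvement of \citet{H60}. Quadratic overestimation is familiar from centered forms in interval analysis \citep{N90}. \citet{K02} proved that accuracy $c\epsilon^2$ is NP-hard for the range of a general polynomial on a box of width $\epsilon$. Our range problem has a special structure and needs its own reduction.

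\section{The $K$-Cycle Representation of the Derivatives}

Suppose that, for $\theta$ near $\theta_0$, $P(\theta)$ is irreducible and positive recurrent, and that its support does not depend on $\theta$. Fix finite sets $K\subseteq A\ne S$ and a state $z\in K$. Put $\beta=S-K$ and $\tilde A=A-K$, and let $D$ be the set of states outside $A$ that can be reached from $A$ in one step. Write $e$ for the all ones column vector and $\delta_x$ for the unit row vector at $x$. Throughout, $f$ stands for either $r$ or $e$. Suppressing $\theta$, set
\begin{equation}\label{eq:cyc}
\begin{aligned}
u^f&=\sum_{m\ge0}P_{\beta\beta}^mf_\beta, & H&=\sum_{m\ge0}P_{\beta\beta}^mP_{\beta K},\\
w^f&=f_K+P_{K\beta}u^f, & M&=P_{KK}+P_{K\beta}H.
\end{aligned}
\end{equation}
Thus $u^f(y)$ is the expected sum of $f$ before $K$ is entered from $y$, and $H(y,\cdot)$ is the entrance distribution. The restriction $\pi_K$ of $\pi$ to $K$ satisfies $\pi_KM=\pi_K$, $\pi_Kw^e=1$ and $\pi_Kw^r=\alpha$; see Section 2 of \citet{IG22}. Hence
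\begin{equation}\label{eq:L}
\pi_KL=\delta_z,\qquad\alpha=\pi_Kw^r,\qquad\text{where }L=I-M+w^e\delta_z.
\end{equation}
With $\mathcal I=(I-P_{\tilde A\tilde A})^{-1}$, the rows indexed by $A$ determine
\[
B=P_{KK}+P_{K\tilde A}\mathcal IP_{\tilde AK},\quad
F=P_{KD}+P_{K\tilde A}\mathcal IP_{\tilde AD},\quad
b^f=f_K+P_{K\tilde A}\mathcal If_{\tilde A}.
\]
Splitting each path at its first exit from $A$ gives
\begin{equation}\label{eq:split}
M=B+FH,\qquad w^f=b^f+Fu^f,
\end{equation}
where $H$ and $u^f$ are restricted to $D$.

Fix $k\ge1$. We assume that the entries of $P(\theta)$ are $k$ times differentiable at $\theta_0$. We also assume that $P(\theta)f$ and the quantities (\ref{eq:cyc}), written as sums over paths, can be differentiated $k$ times term by term there. MG assumes the corresponding interchange in its equation (2.7); see \citet{GL95} and \citet{RG23} for sufficient conditions.

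From now on, a quantity written without $\theta$ denotes its Taylor polynomial $a=a_0+a_1t+\dots+a_kt^k$ in $t=\theta-\theta_0$, and products are taken modulo $t^{k+1}$. We also write $[a]_j$ for $a_j$. Our target is
\[
\alpha_k=\alpha^{(k)}(\theta_0)/k!.
\]
Inequalities are coefficientwise, and $|a|=\sum_j|a_j|t^j$, so that $|ab|\le|a||b|$. For a matrix $N$ of such polynomials, $|N|$ is taken entrywise, and $\|N\|=\sum_j\|N_j\|t^j$, where $\|N_j\|$ is the largest absolute row sum. This includes row and column vectors, and $\|NN'\|\le\|N\|\|N'\|$.

\section{Lyapunov Bounds and the Best Possible Interval}\label{sec:lyap}

We impose two conditions.
\begin{enumerate}
\item[A1.] There are functions $v^r,v^e,\nu$ on $\beta$, whose values are polynomials with non-negative coefficients, such that $\nu_0=e$ and
\[
|P_{\beta\beta}|v^f\le v^f-f_\beta\quad(f=r,e),\qquad
|P_{\beta\beta}|\nu\le\nu-|P_{\beta K}|e.
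\]
Also, $|P_{K\beta}|V$ is finite, where $V=v^r+v^e+\nu$.
\item[A2.] The chain can reach $z$ from every state of $K$ without leaving $A$.
\end{enumerate}
For $k=1$, write $v^f=v+t\tilde v$ and $\nu=e+t\tilde\nu$. Apart from the term discussed next, the inequalities in A1 are then (4.4), (4.6) and (4.7) of MG. Condition A2 is the norm condition in its Theorem 2.

\begin{remark}\label{rem:fix}\normalfont
Inequality (4.7) of MG omits the term $|P'_{\beta K}(\theta_0)|e$, although the estimate that follows it counts the step into $K$. The term is needed. Take $S=\{0,1,2\}$, $K=A=\{0,1\}$ and $r(x)=I(x=0)$. Let $0$ lead to $2$ and $1$ lead to $0$, and let $2$ lead to $1$ with probability $1/2+ct$ and to $0$ otherwise. The printed inequalities hold with $v=1$ and $\tilde v=\tilde\nu=0$ for every $c$. Yet $\alpha'(\theta_0)=-4c/25$ is arbitrary.
\end{remark}

For $y\in D$, let $\Omega_y$ be the polytope of triples $\omega_y=(u^r(y),u^e(y),H(y,\cdot))$ with
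\begin{equation}\label{eq:Om}
|u^f(y)|\le v^f(y),\quad u^f_0(y)\ge f(y),\quad |H(y,\cdot)|e\le\nu(y),\quad H(y,\cdot)e=1.
\end{equation}
Since $\nu_0=e$, these constraints make $H_0(y,\cdot)$ a probability vector. Put $\Omega=\prod_{y\in D}\Omega_y$, and define the \emph{truncation residual}
\[
\epsilon=\bigl\||F|V\bigr\|=\epsilon_0+\epsilon_1t+\dots+\epsilon_kt^k.
\]

\begin{proposition}\label{prop:lyap}
Under A1, the triples of the true chain form a point $\omega^*\in\Omega$, the identities (\ref{eq:split}) hold for Taylor polynomials, and $\epsilon\le\||P_{K\beta}|V\|$.
\end{proposition}

\begin{proof}
Iterating A1 gives $\sum_m|P_{\beta\beta}|^mf_\beta\le v^f$ and $\sum_m|P_{\beta\beta}|^m|P_{\beta K}|e\le\nu$. So the differentiated path sums converge absolutely, can be rearranged as in (\ref{eq:split}), and obey the upper bounds in (\ref{eq:Om}). Clearly $u_0^f\ge f$, and recurrence gives $H(\theta)e=e$. Finally, iterating $|P_{\tilde A\tilde A}|V+|P_{\tilde AD}|V\le V$ yields $|F|V\le|P_{K\beta}|V$.
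\end{proof}

For any $\omega\in\Omega$, define $M^\omega$, $w^{f,\omega}$ and $L^\omega$ by (\ref{eq:split}) and (\ref{eq:L}). We need a bound on the inverse of $L^\omega$ that is uniform in $\omega$. Choose any $s>0$ and put
\[
\gamma=s^2\sum_{x'\in K}\min_{x\in K}\bigl((1+s)I-B_0\bigr)^{-1}(x,x'),\qquad
\kappa=1+\frac{2(1+\|b^e_0\|+\epsilon_0)}{\gamma}.
\]
By A2, the term $x'=z$ is positive, so $\gamma>0$. Let $\lambda$ be $\|B\|+\|b^e\|+\epsilon$ with its constant term deleted, and set $\Lambda=\kappa\sum_{i=0}^k(\kappa\lambda)^i$.

\begin{proposition}\label{prop:inv}
Under A1 and A2, $L^\omega$ is invertible and $\|(L^\omega)^{-1}\|\le\Lambda$ for all $\omega\in\Omega$.
\end{proposition}

\begin{proof}
Drop the superscript. The matrix $M_0$ is stochastic and $M_0\ge B_0$. Hence $W=s((1+s)I-M_0)^{-1}$ is stochastic, and its column minima sum to at least $\gamma/s$. A real row vector $\xi^\circ$ with $\xi^\circ e=0$ therefore satisfies $\|\xi^\circ W\|\le(1-\gamma/s)\|\xi^\circ\|$. As $I-W=(I-M_0)W/s$,
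\begin{equation}\label{eq:erg}
\gamma\|\xi^\circ\|\le\|\xi^\circ(I-M_0)\|.
\end{equation}

Now let $\xi$ be any real row vector and let $\eta=\xi L_0$. Then $\eta e=\xi w_0^e$ and $\xi(I-M_0)=\eta-(\eta e)\delta_z$. Write $\xi=\xi^\circ+(\xi e)\mu$, where $\mu$ is a stationary distribution of $M_0$. By (\ref{eq:erg}), $\|\xi^\circ\|\le2\|\eta\|/\gamma$. Since $w_0^e\ge e$,
\[
|\xi e|\le|\xi e|\,\mu w^e_0=|\eta e-\xi^\circ w_0^e|\le\|\eta\|+(\|b_0^e\|+\epsilon_0)\|\xi^\circ\|.
\]
Thus $\|\xi\|\le\kappa\|\xi L_0\|$, so $L_0$ is invertible and $\|L_0^{-1}\|\le\kappa$. Finally, $L_0-L$ has no constant term and $\|L_0-L\|\le\lambda$. The result follows from $L^{-1}=\sum_{i=0}^k(L_0^{-1}(L_0-L))^iL_0^{-1}$.
\end{proof}

We may now set
\[
\pi^\omega=\delta_z(L^\omega)^{-1},\qquad h^\omega=(L^\omega)^{-1}w^{r,\omega},\qquad\alpha^\omega=h^\omega(z).
\]
By (\ref{eq:L}), $\pi^{\omega^*}=\pi_K$ and $\alpha^{\omega^*}=\alpha$. The set $\Omega$ is convex and compact in the product topology, and $\omega\mapsto\alpha^\omega$ is continuous by dominated convergence. So its range is an interval,
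\[
\{\alpha_k^\omega:\omega\in\Omega\}=[\alpha_k^-,\alpha_k^+].
\]

The \emph{data} consist of the sets $K,A,D$, the rows of $P(\theta)$ indexed by $A$, the values of $r$ on $A\cup D$, and the values of $v^r,v^e,\nu$ on $\tilde A\cup D$. The bounds of MG depend only on the data. A \emph{compatible model} is a state space, family of transition matrices, reward and choice of Lyapunov functions that satisfies all our assumptions and has the same data.

Call the data \emph{strict} if, on $D$, we have $v_0^f>f$, $v_j^f>0$ and $\nu_j>0$ for $1\le j\le k$. This can be arranged by an arbitrarily small change that preserves A1: add a small multiple of $(1+t+\dots+t^k)v^e$ to each $v^f$, and of $(t+\dots+t^k)v^e$ to $\nu$.

\begin{theorem}\label{thm:range}
Assume A1 and A2. Every compatible model has $\alpha_k\in[\alpha_k^-,\alpha_k^+]$. If the data are strict, the values of $\alpha_k$ in compatible models are dense in this interval. In that case every valid closed interval computed from the data contains $[\alpha_k^-,\alpha_k^+]$.
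\end{theorem}

\begin{proof}
The first claim follows from Proposition \ref{prop:lyap}. For the second, continuity allows us to consider only points $\omega$ of the following form. Off a finite set $D'\subseteq D$, we have $u^f(y)=f(y)$ and $H(y,\cdot)$ is uniform on $K$. On $D'$, for $1\le j\le k$,
\[
f(y)<u_0^f(y)<v_0^f(y),\quad |u_j^f(y)|<v_j^f(y),\quad H_0(y,\cdot)>0,\quad\|H_j(y,\cdot)\|<\nu_j(y).
\]
Such triples exist by strictness, and are dense in $\Omega_y$ by convexity. We may assume that $D'$ contains a state at which the chain started from $z$ can first leave $A$.

For large $N$, we build a model on $A\cup D\cup\{a^r,a^e\}$, where $a^r$ and $a^e$ are new states, keeping the data unchanged.
\begin{itemize}
\item State $a^r$ has reward $N$ and leads to $z$. There $(v^r,v^e,\nu)=(N,1,1)$.
\item State $a^e$ has reward $0$, stays put with probability $1-1/N$, and otherwise leads to $z$. There $(v^r,v^e,\nu)=(0,N,1)$.
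\item A state of $D-D'$ leads to a uniformly chosen state of $K$.
\item A state $y\in D'$ leads to $a^f$ with probability $p^f=(u^f(y)-f(y))/N$, to each state of $\tilde A$ with probability $1/N$, and to $x\in K$ with probability $(1-p^r-p^e-|\tilde A|/N)H(y,x)$.
\end{itemize}
The probabilities in the last item are read as ordinary polynomials in $t$. They sum to one, and for large $N$ they are positive near $t=0$.

Every state leads to $K$, and then to $z$ by A2. From $z$ one can reach $D'$, hence $A\cup\{a^r,a^e\}$, hence $D$. So the model is irreducible. It is positive recurrent because all but finitely many states lead to $K$ in one step. Its path sums reduce to Neumann series of finite matrices and to the sums $\sum_{y\in D-D'}P(\theta,x,y)f(y)$ for $x\in A$. All of these can be differentiated term by term.

The inequalities of A1 are unchanged on $\tilde A$, and are immediate at $a^r$, at $a^e$ and on $D-D'$. At $y\in D'$,
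\[
f(y)+(|P_{\beta\beta}|v^f)(y)=f(y)+|u^f(y)-f(y)|+O(1/N)=|u^f(y)|+O(1/N),
\]
which is at most $v^f(y)$ for large $N$. Similarly, $(|P_{\beta K}|e+|P_{\beta\beta}|\nu)(y)$ equals $|H(y,\cdot)|e+O(1/N)$ and has constant term exactly $1$. So the model is compatible.

By Proposition \ref{prop:lyap} and its proof, excursions through $\tilde A$ contribute $O(1/N)$ to the triple at $y\in D'$. A first-step analysis then shows that this triple is $\omega_y+O(1/N)$. Hence the model's value of $\alpha_k$ tends to $\alpha_k^\omega$.
\end{proof}

\section{Computable Error Bounds for the Derivatives}

The map $\omega\mapsto\alpha_k^\omega$ is nonlinear, and we now approximate its extreme values. Choose any reference point $\hat\omega\in\Omega$, for example $\hat\omega_y=(r(y),1,\delta_z)$. Write $\hat L,\hat\pi,\hat h,\hat\alpha$ for the associated quantities. For $y\in D$, put
\[
g(\omega_y)=u^r(y)-\hat\alpha u^e(y)+H(y,\cdot)\hat h,\qquad
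\Delta^\omega(y)=g(\omega_y)-g(\hat\omega_y).
\]
Since $\hat L\hat h=w^{r,\hat\omega}$ and $\hat h(z)=\hat\alpha$, (\ref{eq:split}) gives $w^{r,\omega}-L^\omega\hat h=F\Delta^\omega$. Therefore
\begin{equation}\label{eq:id}
h^\omega-\hat h=(L^\omega)^{-1}F\Delta^\omega,\qquad
\alpha^\omega-\hat\alpha=\pi^\omega F\Delta^\omega.
\end{equation}
Also, $\pi^\omega-\hat\pi=\hat\pi(\hat L-L^\omega)(L^\omega)^{-1}$. By (\ref{eq:Om}), $\|\hat L-L^\omega\|\le2\epsilon$ and $|g(\omega_y)|\le(1+\|\hat h\|)V(y)$. Consequently,
\begin{equation}\label{eq:rho}
\|\pi^\omega-\hat\pi\|\le2\Lambda\|\hat\pi\|\epsilon\overset{\Delta}{=}\rho,\qquad
\|F\Delta^\omega\|\le2(1+\|\hat h\|)\epsilon\overset{\Delta}{=}\ell.
\end{equation}

All the nonlinearity in $\pi^\omega F\Delta^\omega$ lies in the factor $\pi^\omega$. If we replace it by a fixed row vector $\mu$, the optimization separates over the exit states:
\begin{equation}\label{eq:Gam}
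\Gamma(\mu)\overset{\Delta}{=}\max_{\omega\in\Omega}[\mu F\Delta^\omega]_k
=\sum_{y\in D}\max_{\omega_y\in\Omega_y}[(\mu F)(y)\Delta^\omega(y)]_k.
\end{equation}
The series converges absolutely, and its terms are explicit. Indeed, each $u_j^f(y)$ ranges over an interval, and $H_0(y,\cdot)$ over the probability vectors. For $j\ge1$, $H_j(y,\cdot)$ ranges over the vectors of sum zero and norm at most $\nu_j(y)$. Thus, for any polynomial $\phi$,
\begin{equation}\label{eq:closed}
\begin{aligned}
\max_{\omega_y\in\Omega_y}[\phi g(\omega_y)]_k={}&m_r(\phi)+m_e(-\hat\alpha\phi)+\max_{x\in K}[\phi\hat h(x)]_k\\
&+\frac12\sum_{j=1}^k\nu_j(y)\osc_{x\in K}[\phi\hat h(x)]_{k-j},
\end{aligned}
\end{equation}
where $\osc$ denotes maximum minus minimum and
\[
m_f(\phi)=\max\{\phi_kf(y),\phi_kv_0^f(y)\}+\sum_{j=1}^k|\phi_{k-j}|v_j^f(y).
\]

Let $\mathcal V$ be the finite set of vectors $\hat\pi+\sum_{j=0}^k\pm\rho_jt^j\delta_{x_j}$, over all signs and all $x_0,\dots,x_k\in K$. Our upper bound is
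\[
\overline\alpha_k(\hat\omega)=\hat\alpha_k+\max_{\mu\in\mathcal V}\Gamma(\mu).
\]
Let $\omega^+$ attain the maximum in (\ref{eq:Gam}) for $\mu=\hat\pi$. Define $\underline\alpha_k(\hat\omega)$ and $\omega^-$ in the same way, minimizing over both $\Omega$ and $\mathcal V$.

\begin{theorem}\label{thm:main}
Assume A1 and A2, let $\hat\omega\in\Omega$, and put $C=8\Lambda\|\hat\pi\|(1+\|\hat h\|)$. Then
\[
\underline\alpha_k(\hat\omega)\le\frac{\alpha^{(k)}(\theta_0)}{k!}\le\overline\alpha_k(\hat\omega),
\]
and these bounds differ by at most $2[(\|\hat\pi\|+\rho)\ell]_k$. Moreover,
\begin{align*}
\alpha_k^{\omega^+}&\le\alpha_k^+\le\overline\alpha_k(\hat\omega)\le\alpha_k^{\omega^+}+[C\epsilon^2]_k,\\
\alpha_k^{\omega^-}&\ge\alpha_k^-\ge\underline\alpha_k(\hat\omega)\ge\alpha_k^{\omega^-}-[C\epsilon^2]_k.
\end{align*}
For the gradient, each bound is therefore within $2C_0\epsilon_0\epsilon_1+C_1\epsilon_0^2$ of the optimal one.
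\end{theorem}

\begin{proof}
The function $\Gamma$ is convex, being a maximum of linear functions. The convex hull of $\mathcal V$ is $\{\mu:\|\mu-\hat\pi\|\le\rho\}$, which contains every $\pi^\omega$ by (\ref{eq:rho}). So (\ref{eq:id}) gives
\[
\alpha_k^\omega\le\hat\alpha_k+\Gamma(\pi^\omega)\le\overline\alpha_k(\hat\omega)\qquad(\omega\in\Omega).
\]
For $\mu\in\mathcal V$, (\ref{eq:rho}) gives both $\Gamma(\mu)\le[(\|\hat\pi\|+\rho)\ell]_k$ and $\Gamma(\mu)\le\Gamma(\hat\pi)+[\rho\ell]_k$. On the other hand,
\[
\alpha_k^{\omega^+}=\hat\alpha_k+\Gamma(\hat\pi)+[(\pi^{\omega^+}-\hat\pi)F\Delta^{\omega^+}]_k
\ge\hat\alpha_k+\Gamma(\hat\pi)-[\rho\ell]_k.
\]
Since $2\rho\ell=C\epsilon^2$, the claims about the upper bound follow. The lower bound is symmetric.
\end{proof}

\begin{remark}\normalfont
Computing $B$, $F$ and $b^f$ takes one factorization of $I-P_{\tilde A\tilde A}(\theta_0)$ and $(k+1)|K|$ solves. For fixed $k$ and finite $D$, each value of $\Gamma$ then costs $O(|K||D|)$ operations. The proof shows that the cheaper upper bound $\hat\alpha_k+\Gamma(\hat\pi)+[\rho\ell]_k$ also satisfies the theorem. The proof is also unchanged if further knowledge confines each $\omega_y^*$ to a compact subset of $\Omega_y$.
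\end{remark}

\section{The Error Bounds for Large Truncation Sets}

Fix $K$, $s$ and the Lyapunov functions, and let $A=A_n$ increase to an infinite state space $S$. Then A2 holds for large $n$. We use the condition
\begin{equation}\label{eq:pot}
P_{\beta\beta}(\theta_0)^mV_j\to0\quad\text{pointwise as }m\to\infty,\qquad0\le j\le k.
\end{equation}
It holds whenever $\pi(\theta_0)V_j<\infty$, which is the condition used for $\alpha(\theta_0)$ in Remark 3.8 of \citet{IG22}. Indeed, for the stationary chain the variables $V_j(X_m)I(X_0,\dots,X_m\in\beta)$ are then uniformly integrable and tend to zero.

The vector $h=h^{\omega^*}$ does not depend on $n$. When $\alpha_0>0$ and $h_0$ takes distinct values on $K$, define the finite set
\[
\mathcal Z=\Bigl\{0,-\frac{\alpha_1}{\alpha_0}\Bigr\}\cup\Bigl\{-\frac{h_1(x)-h_1(x')}{h_0(x)-h_0(x')}:x\ne x'\Bigr\}.
\]
For $y\in D$, let $J_n(y)$ be the convex hull of the logarithmic derivatives at $\theta_0$ of the non-zero exit rates $\pi(\theta,x)F(\theta,x,y)$, $x\in K$.

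\begin{theorem}\label{thm:large}
Assume A1 and (\ref{eq:pot}), and choose $\hat\omega$ arbitrarily for each $n$.
\begin{enumerate}
\item[(a)] We have $\epsilon\to0$, the coefficients of $C$ stay bounded, and both bounds converge to $\alpha_k$.
\item[(b)] Let $k=1$ and $\alpha_0>0$. If $V_0\le c(v_1^r+v_1^e)$ for a constant $c$, then
\[
\overline\alpha_1(\hat\omega)-\underline\alpha_1(\hat\omega)=\bigl(1+O(\epsilon_0+\epsilon_1)\bigr)(\alpha_1^+-\alpha_1^-).
\]
\item[(c)] Let $k=1$ and $\alpha_0>0$, and let $h_0$ take distinct values on $K$. Suppose the distance from $J_n(y)$ to $\mathcal Z$ is bounded away from zero over all $y$ and all large $n$. Then, for all large $n$, a second application of Theorem \ref{thm:main} is exact:
\[
\overline\alpha_1(\omega^+)=\alpha_1^+,\qquad\underline\alpha_1(\omega^-)=\alpha_1^-.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), note that $|P_{\beta\beta}|^mV$ decreases to a limit $V^\infty$ satisfying $|P_{\beta\beta}|V^\infty=V^\infty$. If $V_j^\infty$ were its lowest non-zero coefficient, it would be invariant under $P_{\beta\beta}(\theta_0)$ and bounded by $V_j$, contradicting (\ref{eq:pot}). Hence
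\[
V=\sum_{m\ge0}|P_{\beta\beta}|^mq,\qquad\text{where }q=V-|P_{\beta\beta}|V\ge0.
\]
This expresses $(|P_{K\beta}|V)(x)$ as a convergent sum of non-negative terms indexed by finite paths. The quantity $(|F|V)(x)$ is at most the contribution of the paths not contained in $A_n$, so $\epsilon\to0$.

Next, $B_0$ increases with $n$, so $\gamma$ stays away from zero. By A1, $\|B\|$ and $\|b^f\|$ are bounded. So are $\Lambda$, $\|\hat\pi\|\le\Lambda$ and $\|\hat h\|\le\Lambda(\|b^r\|+\epsilon)$. Theorem \ref{thm:main} now gives (a).

For (b), alter $\omega^*$ by setting $(u_1^r,u_1^e)$ equal first to $(v_1^r,-v_1^e)$ and then to $(-v_1^r,v_1^e)$. Constant terms are unaffected. Applying (\ref{eq:id}) to these two points gives
\[
\alpha_1^+-\alpha_1^-\ge2\pi_K(\theta_0)F_0(v_1^r+\alpha_0v_1^e)\ge c'\epsilon_0,
\]
with $c'=2c^{-1}\min(1,\alpha_0)\min_{x\in K}\pi(\theta_0,x)$. By Theorem \ref{thm:main}, the excess width is $O(\epsilon_0(\epsilon_0+\epsilon_1))$.

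For (c), relations (\ref{eq:id}) and (\ref{eq:rho}) show that $\hat h\to h$ and that the vectors $\mu\in\mathcal V\cup\{\hat\pi\}$ tend to $\pi_K$, uniformly in the reference point. States with $F(\cdot,y)=0$ can be ignored. For any other $y$, and large $n$, $\phi=(\mu F)(y)$ has $\phi_0>0$. The ratio $\sigma=\phi_1/\phi_0$ is a weighted average of the numbers
\[
\frac{\mu_1(x)}{\mu_0(x)}+\frac{F_1(x,y)}{F_0(x,y)},\qquad F_0(x,y)>0.
\]
So $\sigma$ is within $o(1)$ of $J_n(y)$, uniformly in $y$.

Now consider the maximizer in (\ref{eq:closed}). It has $u_1^r=v_1^r$ and $u_1^e=-v_1^e$, and $H_1(y,\cdot)$ is determined by the ordering of $\hat h_0$. The values $u_0^r$, $u_0^e$ and $H_0(y,\cdot)$ are determined by the signs of
\[
\sigma,\qquad\sigma\hat\alpha_0+\hat\alpha_1,\qquad\sigma(\hat h_0(x)-\hat h_0(x'))+\hat h_1(x)-\hat h_1(x')\quad(x\ne x').
\]
The zeros of these functions of $\sigma$ converge to the points of $\mathcal Z$. For large $n$, the maximizer is therefore unique and depends on neither $\mu$ nor the reference point. It equals $\omega_y^+$. With $\omega^+$ as reference point, we get $\Gamma(\mu)=0$ on $\mathcal V$. Thus $\overline\alpha_1(\omega^+)=\alpha_1^{\omega^+}\le\alpha_1^+$, and Theorem \ref{thm:main} forces equality. The lower bound is handled likewise.
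\end{proof}

The hypotheses of (c) need not be checked in advance. For any $k$ and $A$, the computed equality $\overline\alpha_k(\omega^+)=\alpha_k^{\omega^+}$ certifies that the upper bound equals $\alpha_k^+$.

\section{The Cost of Removing the Second-Order Term}

In this section $D$ is finite, and the data are given by rational Taylor coefficients.

\begin{theorem}\label{thm:hard}
\begin{enumerate}
\item[(a)] For fixed $k$ and $|K|$, the numbers $\alpha_k^\pm$ can be computed to within $2^{-N}$ in time polynomial in $N$ and the size of the data.
\item[(b)] Let $k=1$ and let $|K|$ be unrestricted. It is NP-hard to compute $\alpha_1^+$ to within $10^{-6}\epsilon_0\epsilon_1$. This holds even when $\epsilon_0=\epsilon_1$ and the coefficients of $C$ are bounded by an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), the set of values of $(M^\omega,w^{r,\omega},w^{e,\omega})$ is a translate of a Minkowski sum of $|D|$ polytopes in a space of fixed dimension. Each summand has a bounded number of vertices. In fixed dimension, the sum of any number of polytopes given by their vertices can be computed in polynomial time \citep{GS93}, as can its defining inequalities. By Cramer's rule, $\alpha_k^\omega$ is a fixed rational function on this set, with non-vanishing denominator. So for rational $c$, the statement $\alpha_k^+\ge c$ is an existential sentence over the reals with a fixed number of variables and bounded degree. Such sentences are decidable in polynomial time \citep{R92}. Bisect, starting from the interval of Theorem \ref{thm:main}, and treat $\alpha_k^-$ in the same way.

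For (b), take a graph with $m$ edges and no isolated vertices. Let $\chi\ge1/2$ be the largest fraction of its edges in a cut. Approximating $\chi$ within any fixed ratio greater than $16/17$ is NP-hard \citep{H01}.

\emph{The chain.} Put $\zeta=1/200$ and $p=\zeta/(8m^2)$. Let $i$ range over $\pm1,\dots,\pm m$, and write $\av_i$ for the average over this range. Let $j_i,j_i'$ be the ends of edge $|i|$, and put $a_i=\zeta i/m$. The set $K$ consists of $z$ and the pairs $(i,\sigma)$ with $\sigma=\pm1$. Define
\[
a(z)=0,\qquad a(i,\sigma)=a_i,\qquad R(x)=a(x)-ta(x)^2/2.
\]
The set $D$ consists of the vertices of the graph and of further states $y_i$. Let $G$ be the stochastic matrix from $K$ to $D$ with
\[
G(z,y_i)=\frac{1+a_it}{2m},\qquad G((i,\sigma),j_i)=\frac{1+\sigma t}2,\qquad G((i,\sigma),j'_i)=\frac{1-\sigma t}2.
\]
The set $\tilde A$ has two states, both leading to $z$. The first has reward $1$, and all other rewards are $0$. From $x\in K$, the chain moves according to $G$ with probability $p$. Otherwise it enters $\tilde A$, choosing the first state with probability $1/2+R(x)$. On $\tilde A\cup D$, take $(v^r,v^e,\nu)=(r,1,1)$.

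A point of $\Omega$ is now just a stochastic matrix $H$ from $D$ to $K$ that does not depend on $t$. Each positive $H$, used as the rows indexed by $D$, gives a compatible model. So $\alpha_1^+$ is again the best valid upper bound. We have $B=(1-p)e\delta_z$, $F=pG$, $w^e=2e$ and $\epsilon=2p(1+t)$. With $s=1$ we get $\gamma\ge(1-p)/4$, so $C$ is bounded by an absolute constant. Also, $\pi^\omega=\frac{1-p}2\delta_z\sum_{n\ge0}(pGH)^n$ and $w^r=(1-p)(e/2+R)$. Hence
\begin{equation}\label{eq:series}
\alpha_1^\omega=\frac{(1-p)^2}2\sum_{n\ge1}p^nd_n,\qquad d_n=[((GH)^nR)(z)]_1.
\end{equation}
Since $\|G_1\|=1$, we have $|d_n|\le(n+1)\zeta$. The terms with $n\ge3$ thus contribute at most $5\zeta p^3$ to the sum in absolute value.

\emph{The first two terms.} Put $c=\av_ia_i^2/2$, $W=HR$ and $\psi_i(x)=[(1+a_it)(GW)(x)]_1$. Then
\[
d_1+pd_2=c+\av_i\sum_{x\in K}H(y_i,x)\Bigl(p\psi_i(x)-\tfrac12(a_i-a(x))^2\Bigr).
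\]
Here $|W_0|\le\zeta$ and $-\zeta^2/2\le W_1\le0$, so $|\psi_i|\le2\zeta$. If $x\ne(i,\pm1)$, then $\frac12(a_i-a(x))^2\ge4\zeta p$. The term in parentheses is then at most $-2\zeta p\le p\psi_i(i,1)$. It follows that
\begin{equation}\label{eq:force}
d_1+pd_2\le c+p\av_i\max_\sigma\psi_i(i,\sigma).
\end{equation}
The right side depends only on the rows of $H$ indexed by vertices. Equality holds when each $y_i$ leads to the better of $(i,\pm1)$. Now
\[
2\psi_i(i,\sigma)=a_i\bigl(W_0(j_i)+W_0(j_i')\bigr)+\sigma\bigl(W_0(j_i)-W_0(j_i')\bigr)+W_1(j_i)+W_1(j_i').
\]
The first term cancels between $i$ and $-i$, and $W_1\le0$. So the average in (\ref{eq:force}) is at most $\frac12\av_i|W_0(j_i)-W_0(j_i')|$. This convex function of $W_0$ is largest when all values are $\pm\zeta$, so it is at most $\zeta\chi$. Conversely, send the two sides of a maximum cut to $(m,1)$ and $(-m,1)$. The average in (\ref{eq:force}) then equals $\zeta\chi-\zeta^2/2$.

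Combining these estimates with (\ref{eq:series}),
\[
\left|\frac{2\alpha_1^+}{(1-p)^2\zeta p^2}-\frac c{\zeta p}-\chi\right|\le\frac\zeta2+5p<0.006.
\]
An error of $10^{-6}\epsilon_0\epsilon_1=4\cdot10^{-6}p^2$ in $\alpha_1^+$ adds less than $0.002$ to this. We would then know $\chi$ to within $0.01$, and so within the ratio $0.96>16/17$.
\end{proof}

\section{Extension to Markov Jump Processes}

Consider an irreducible, non-explosive, positive recurrent jump process with total jump rate $q(\theta,x)$ at $x$. Let $P(\theta)$ be the transition matrix of its embedded chain. Choose the unit of time so that $q(\theta_0,x)\le1$ on $K$. As in MG, let $f$ now stand for $r/q(\theta)$ or $1/q(\theta)$. Then (\ref{eq:L}) holds with $\pi(\theta,x)q(\theta,x)$ in place of $\pi_K(\theta,x)$.

Replace $f_\beta$ by $|f_\beta|$ in A1, and replace $f(y)$ by $0$ in (\ref{eq:Om}) and in $m_f$. Our choice of time unit preserves the inequality $w_0^e\ge e$. Propositions \ref{prop:lyap} and \ref{prop:inv} and Theorems \ref{thm:main} and \ref{thm:large} then hold with the same proofs.

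Theorem \ref{thm:range} also carries over when $D$ is finite, the data omit the rates and rewards on $D$, and reward rates may depend on $\theta$. Given a triple satisfying the strict inequalities in its proof, assign to $y$ the mean holding time $u^e(y)$ and the reward rate $u^r(y)/u^e(y)$. Let $y$ jump to each state of $\tilde A$ with probability $1/N$, and otherwise according to $H(y,\cdot)$. This realizes the triple up to $O(1/N)$.

\section{Examples}

We treat two examples analytically, with $k=1$.

\subsection{The $G/M/1$ Queue}

The first example of MG is the chain $X_{n+1}=[X_n+1-Z_{n+1}]^+$ with $r(x)=x$. Here $Z_n$ counts the points of a Poisson process of rate $\theta$ during a uniformly distributed interarrival time, and $\mathbb EZ_1>1$. Take $K=\{0,\dots,m\}$, $A_n=\{0,\dots,n\}$, and any Lyapunov functions of polynomial growth that satisfy A1. We show that Theorem \ref{thm:large}(c) applies, so our bounds equal $\alpha_1^\pm$ for all large $n$.

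Condition (\ref{eq:pot}) holds because $\pi(\theta_0)$ is geometric. The vector $h_0$ solves $(I-M_0)h_0=w_0^r-\alpha_0w_0^e$. Up to a constant, it is therefore the restriction to $K$ of the solution $\sum_{l\ge0}(P(\theta_0)^lr-\alpha_0e)$ of Poisson's equation, which converges by geometric ergodicity. This function is strictly increasing, because $r$ is strictly increasing and the chain is stochastically monotone.

The only non-zero entry of $F$ is $F(m,n+1)=\prod_{j=m}^nq_j$, where $q_j$ is the probability of passing from $j$ to $j+1$ before the next visit to $K$. Fix $j$. Let $w_l$ be the probability of reaching $j+1$ before $K$ from $l$, with $w_l=0$ for $l\le m$, and let $\Xi_i=\mathbb P(Z_1\le i)$. Then
\[
q_j=\sum_{i\ge0}\mathbb P(Z_1=i)w_{j+1-i}.
\]
By coupling, $w_l$ is non-decreasing in $l$, while $w_l$ and $\Xi_i$ are non-increasing in $\theta$. Differentiating and summing by parts gives
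\[
q_j'\le\sum_{i\ge0}\Xi_i'(w_{j+1-i}-w_{j-i})\le\Xi_0'(1-w_j)\le\Xi_0'(1-\varrho)<0.
\]
Here $\varrho<1$ is the probability that the random walk with increments $1-Z_l$ ever exceeds its starting point. Since $0<q_j\le1$, the single point of $J_n(n+1)$ tends to $-\infty$, as required.

\subsection{A Random Walk}

This example shows that the gain over MG can be exponential in the size of the truncation set. Let $S=\{\mathsf a,\mathsf b,\mathsf c\}\cup\{0,1,\dots\}$ and $\theta_0=1/2$. State $0$ leads to $\mathsf a$. State $\mathsf a$ leads to $\mathsf b$ with probability $\theta$ and to $\mathsf c$ otherwise, and both of these lead to $1$. From $x\ge1$ the chain moves up one step with probability $1/5$ and down one step with probability $4/5$. Set $r(\mathsf b)=1$, $r(\mathsf a)=r(\mathsf c)=0$ and $r(x)=2^x$. Take $K=\{0\}$ and $A_n=\{\mathsf a,\mathsf b,\mathsf c,0,\dots,n\}$.

Conditions A1 and (\ref{eq:pot}) hold with $v^r(x)=5\cdot2^x$, $v^e(x)=5x/3$ and $\nu(x)=1$ for $x\ge1$. The values at $\mathsf a,\mathsf b,\mathsf c$ are defined by equality in A1. Neither $F=3/(4^{n+1}-1)$ nor $b^e$ depends on $\theta$, and $b_1^r=1$. Hence
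\[
\alpha_1^\omega=\frac1{b^e+Fu^e(n+1)},\qquad\alpha_1^+-\alpha_1^-=O(n4^{-n}).
\]
Since $\epsilon=O(2^{-n})$, the interval of Theorem \ref{thm:main} also has width $O(n4^{-n})$.

In Section 4 of MG, with $z=0$ and $f=r$, the term $a(\mathsf a)$ equals $2Fv(n+1)$. This is at least $2^{n+2}F$ for every admissible $v$. The interval (5.5) of MG has width at least $2\pi(\theta_0,0)a(\mathsf a)$. Its width is therefore at least $6\pi(\theta_0,0)2^{-n}$, whichever Lyapunov functions are chosen.

\end{document}
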